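# THE HOLONOMY OF LORA: REPEATING A FEW EXAMPLES ROTATES THE LEARNED UPDATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the initial input space of a low-rank adapter already contains the target, gradient training can leave that space and come back. We ask what the round trip leaves behind. At rank one, the endpoint does not depend on the route. At rank $r\ge2$, the factors can return rotated, and predictions outside the training span inherit the rotation. We prove that every rotation can be approached on a single typical data set. With Gaussian inputs and noiseless labels, it suffices to repeat a small, fixed fraction of the examples a number of times that does not grow with the dimension. Every run starts from the same point and reaches zero loss. In particular, an adapter of even rank that would learn its target almost exactly can be made to learn almost exactly its negative. The span of the repeated examples carries arbitrarily little energy at every checkpoint. The proof derives a transport law for weighted training whose small-scale limit is Uhlmann's parallel transport.

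## 1 INTRODUCTION

Low-rank adaptation (LoRA) trains a weight update $BA$ starting from $B=0$ (Hu et al., 2022). The row space of $A$ determines which input directions the update reads. Anonymous (2026) showed that this space moves even when it has no need to. In their aligned regression model, the target lies in the initial row space, yet a rank-one path can use every other input direction. They also observed that these hidden directions vanish at an interpolating limit. The input space therefore travels around a closed loop.

A frame carried around a loop need not return to its starting position. The resulting rotation is called a holonomy. If the training inputs span the whole space, a rotation of the factors cancels in their product. With fewer examples than dimensions, part of $A$ receives no gradient, and the cancellation fails there. We ask: *which rotations can a LoRA path bring back, and how much can they change its predictions?*

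To isolate the effect of the path, we fix the inputs, labels, initialization and optimizer. We vary only how often each example occurs in the loss. This leaves the set of interpolating predictors unchanged. It has no effect on the limit of full fine-tuning, of frozen-$A$ training, or of a rank-one aligned adapter. From rank two on, it controls the orientation of the learned update.

The difficulty is that the weights are chosen once, before training. Nothing can adjust the gradient during the run, and most examples must keep weight one. We obtain a schedule from static weights by letting blocks of examples be fitted on different time scales. All estimates are uniform in the dimension, which keeps the multiplicities bounded.

The paper has three results:

- Bounded repetition of a small fraction of a Gaussian sample approximates every rotation of the output factor (Section 3.2).
- The rotation can nearly reverse the learned predictor, although the repeated examples span directions of negligible path energy (Section 3.3).
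- For well-conditioned data with separated weights, the endpoint obeys an explicit $r\times r$ transport equation (Section 4).

## 2 Related Work

**Paths and conservation laws.** Anonymous (2026) introduced the aligned model and the shared dimension of a LoRA path. Factor gradient flow conserves $AA^\top-B^\top B$ (Arora et al., 2018; Du et al., 2018) and leaves $A$ fixed outside the training span (Min et al., 2021). Marcotte et al. (2023) prove completeness of the known data-independent conservation laws for two-layer linear networks. These laws and the product do not determine the factors (Marcotte et al., 2026). In the $2\times2$ case they leave a one-dimensional family of minimizers (Nguyen & Montúfar, 2026). Those results identify a freedom that conservation does not exclude. We show that convergent runs on one data set fill out a whole component of it, with different predictions.

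**Implicit bias and reweighting.** Commuting parametrizations select interpolators by minimizing a potential (Li et al., 2022), and so do single linear neurons (Azulay et al., 2021; Kunin et al., 2024). Gunasekar et al. (2017) identified noncommutativity as an obstacle to such descriptions, and Vardi & Shamir (2021) proved impossibility results for ReLU networks. Example weights are known to lose their influence at interpolation, empirically in deep networks (Byrd & Lipton, 2019) and provably in linear and sufficiently wide models (Zhai et al., 2023). Data-ordering attacks alter training through a time-varying choice of batches (Shumailov et al., 2021). Our runs use one fixed full-batch loss and minimize it globally.

**Parallel transport.** Transport of a factor $B$ with $B'B^{-1}$ symmetric is due to Uhlmann (1986). It also describes Gaussian optimal transport, where Abdelgalil & Georgiou (2024) show that it connects any two matrices of positive determinant. The explicit curves we use are standard in sub-Riemannian geometry (Montgomery, 2002), and reduction to a slow flow is classical (Fenichel, 1979). We claim none of these tools. Our contribution is to derive the transport from least-squares training and to realize it by repeating examples.

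## 3 Closed Paths and Their Endpoints

We first list the endpoints that conservation permits, and then show which ones training reaches. Throughout, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ the operator norm.

Let $x_1,\dots,x_n\in\mathbb R^d$ be the rows of $X$. The adapter is $W=BA$, with $A\in\mathbb R^{r\times d}$ and $B\in\mathbb R^{r\times r}$. It starts from $B_0=0$ and a fixed $A_0$ with $A_0A_0^\top=I$. The labels are $W^*x_i$, where $W^*=\Lambda A_0$ and $\Lambda$ is positive diagonal. Any aligned target $B^*A_0$ of rank $r$, in any output dimension, reduces to this form through the singular value decomposition of $B^*$.

For weights $w_i>0$, the loss is

$$L(A,B)=\tfrac12\sum_i w_i\|(BA-W^*)x_i\|^2=\tfrac12\|EH^{1/2}\|^2,\tag{1}$$

where $E=W^*-BA$ and $H=\sum_iw_ix_ix_i^\top$. An integer weight repeats an example. Gradient flow is

$$\dot A=B^\top EH,\qquad \dot B=EHA^\top.\tag{2}$$

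### 3.1 What Conservation Permits

Let $P$ project onto the span of the training inputs. Any motion $(\dot A,\dot B)=(B^\top Z,ZA^\top)$ with $Z=ZP$ preserves $A(I-P)$ and $APA^\top-B^\top B$. With $D=A_0PA_0^\top$, the flow therefore satisfies

$$APA^\top=D+B^\top B,\qquad (WP)(WP)^\top=(BB^\top)^2+BDB^\top.\tag{3}$$

**Definition 1** (Coverage and fiber)**.** *For a set $J$ of examples, let $P_J$ project onto their span. Their coverage is $D_J=A_0P_JA_0^\top$. The fiber over $D\succ0$ is*

$$\mathcal F(D)=\{B:(BB^\top)^2+BDB^\top=\Lambda D\Lambda\}.$$

Each fiber is a compact set of invertible matrices. For $s>0$, let $\beta_s$ be the positive diagonal solution of $\beta_s^4+s\beta_s^2=s\Lambda^2$.

**Proposition 1** (Possible endpoints)**.** *If $D\succ0$, every zero-loss limit of (2) has $B_\infty\in\mathcal F(D)$ and*

$$A_\infty P=B_\infty^{-1}\Lambda A_0P,\qquad W_\infty=W^*P+B_\infty A_0(I-P).\tag{4}$$

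*Moreover, $\mathcal F(sI)=\{\beta_sR:R\in O(r)\}$. For $r=1$, the flow converges to the same zero-loss limit for all positive weights.*

The first identity in (4) says that, within the training span, the input space returns to its initial position. The second shows where a rotation becomes visible. For comparison, frozen-$A$ training converges to $W^*$ and full fine-tuning from zero converges to $W^*P$, whatever the weights.

### 3.2 Repetition Reaches Every Rotation

Now let the inputs be independent $\mathcal N(0,I_d/d)$ vectors, with $d\to\infty$ and $n/d\to\rho\in(0,1)$. Then $D\to\rho I$. By Proposition 1, every zero-loss limit is within $o(1)$ of one of the predictors

$$W_R=W^*P+\beta_\rho RA_0(I-P),\qquad R\in O(r).\tag{5}$$

**Theorem 1** (Every rotation occurs)**.** *Fix $r\ge2$, $\Lambda$, $\rho$ and $\varepsilon\in(0,1)$. There are $s\in(0,\varepsilon\rho)$ and an integer $K$ such that the following hold with probability tending to one, where $J=\{1,\dots,\lfloor sd\rfloor\}$.*

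*(a) With unit weights, the flow converges to zero loss and $\|W_\infty-W_I\|\le\varepsilon$.*

*(b) For every $R\in SO(r)$, there are weights $w_i\in\{1,\dots,K\}$, equal to one outside $J$, for which the flow converges to zero loss and*

$$\|W_\infty-W_R\|\le\varepsilon,\qquad \sup_{t\ge0}\|W_tP_J\|\le\varepsilon.$$

*Both statements also hold for simultaneous gradient descent with any sufficiently small step size.*

One sample serves all rotations. The set $J$ is fixed before the sample is drawn and eventually has at most $\varepsilon n$ elements. Together with Proposition 1, the theorem determines the set of attainable interpolators with $\det B_\infty>0$, up to $\varepsilon$.

### 3.3 Consequences for Prediction and Path Energy

The squared test error on a standard Gaussian input is $\|W-W^*\|^2$. From (5),

$$\|W_R-W^*\|^2\to(1-\rho)\|\Lambda-\beta_\rho R\|^2.\tag{6}$$

For example, take $r=2$, $\Lambda=0.1I$ and $\rho=0.1$. Relative to the zero predictor, this error is below $0.002$ for $R=I$ and above $3.4$ for $R=-I$.

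**Corollary 1** (Learning a rotated target)**.** *Put $\zeta=\|\Lambda\|_2^2/(2\rho)$. The constants in Theorem 1 can be chosen so that unit weights give $\|W_\infty-W^*\|\le(\zeta+\varepsilon)\|W^*\|$, while the weights for $R$ give*

$$\|W_\infty-\Lambda RA_0\|\le(\zeta+2\sqrt\rho+\varepsilon)\|W^*\|.$$

When $\|\Lambda\|_2^2\ll\rho\ll1$ and $r$ is even, repetition thus replaces an accurate estimate of $W^*$ by an accurate estimate of $-W^*$.

The second bound in Theorem 1(b) concerns the whole path. Deleting the span of the repeated examples changes each checkpoint by at most $\varepsilon$, whereas the endpoint has norm at least $\sqrt\rho\|\Lambda\|-o(1)$. A shared subspace can therefore approximate every checkpoint while being orthogonal to all the examples whose multiplicities decide the outcome.

## 4 From Example Weights to Parallel Transport

We now describe the mechanism. Heavily weighted examples are fitted first and then act as constraints while lighter ones are fitted. As blocks are added, the coverage grows and $B$ moves from one fiber to the next.

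### 4.1 A Transport Law

This part is deterministic. Assume that the $n$ singular values of $X$ lie in a fixed interval $[c_0,C_0]$ with $c_0>0$.

**Definition 2** (Regular weighting)**.** *A weighting of $J$ is $M$-regular if its weights lie in $[1/M,1]$, $D_J\succeq I/M$, and training on $J$ alone gives $L(t)\le Me^{-t/M}$. Its output is the limit $B_\infty$.*

For invertible $B$ and $D\succ0$, put $G=BB^\top$ and $S=\Lambda D\Lambda$. Let $\mathrm{Ly}_G(Y)$ be the solution $Z$ of $GZ+ZG=Y$. For symmetric $\Delta$, define $\Omega=\Omega(B,D)[\Delta]$ by

$$G\Omega G+\Omega S=(\Lambda-B)\Delta\Lambda-G\,\mathrm{Ly}_G\big((\Lambda-B)\Delta(\Lambda-B)^\top\big).\tag{7}$$

The operator on the left is positive definite, so $\Omega$ is unique, smooth in $(B,D)$ and linear in $\Delta$. *Transport* along a path $D(u)$ is the equation

$$B'=\Omega(B,D)[D']\,B.\tag{8}$$

All paths below are continuous, are defined on intervals with integer endpoints, and are smooth on each $[j,j+1]$.

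**Theorem 2** (Transport law)**.** *Let $D(u)$, $0\le u\le U$, be a path with $D(0)\succ0$. As $d\to\infty$, let $J(u)$ be sets increasing in $u$, with $D_{J(u)}\to D(u)$ for rational $u$. Suppose that unit weights on $J(0)$ are $M$-regular and that their outputs tend to $B(0)$.*

*Then (8) has a solution with $B(u)\in\mathcal F(D(u))$. For every $\eta>0$ there is $M'$ such that, for all large $d$, some $M'$-regular weighting of $J(U)$ has output within $\eta$ of $B(U)$. Its weights take finitely many values with successive integer ratios. These values and $M'$ depend only on $\eta,M,D(\cdot),\Lambda,c_0,C_0$.*

Correlations within a block do not appear in (7). To first order, only the increment of coverage matters.

### 4.2 Steering at Small Coverage

If $D$ has size $\gamma\ll1$, then $B$ has size $\gamma^{1/4}$ and is negligible in $\Lambda-B$. Equation (8) then reduces to

$$BB^\top=S^{1/2},\qquad B'B^{-1}\ \text{symmetric},$$

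which is Uhlmann transport. Coverage can only increase, so $D(u)$ cannot form a loop. Its shape can, however, while its scale grows.

**Proposition 2** (Steering by increasing paths)**.** *There are constants $c_1,C_1,q>0$ and a family of paths $\hat D:[0,3]\to\mathbb R^{r\times r}$ from $I$ to $qI$, with $c_1I\preceq\hat D'\preceq C_1I$, having the following property. Fix $s\in(0,1)$ and $\eta>0$, and let $\gamma$ be sufficiently small. For every $R\in SO(r)$, the family contains a path $\hat D$ such that transport along $\gamma\hat D$, and then along scalar matrices to $sI$, carries $\beta_\gamma$ to within $\eta$ of $\beta_sR$.*

Two further steps give Theorem 1. Sorting the examples in $J$ by a randomized rule that reads only their labels realizes these coverage paths. The remaining examples then form one large block, to which (8) does not apply. That block changes the rotation, but its action on $SO(r)$ is homotopic to the identity and hence onto.

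## 5 Discussion and Conclusion

An excursion that disappears from the training fit can persist in the predictions. At rank two and above, it can leave an arbitrary rotation, selected by the multiplicities of a few correctly labeled examples. Any weight-independent penalty that the limits minimize among interpolators must consequently have minimizers near every $W_R$ with $R\in SO(r)$.

The results concern fixed features, aligned targets and Euclidean gradients. The constant $K$ is independent of dimension, but the proof separates many time scales and gives no practical bound on it. We do not claim that naturally occurring duplication causes large rotations. We also leave open whether reflections can occur for $r\ge2$. Every fiber contains them, but our construction preserves the sign of $\det B$.

### AI USE STATEMENT

An AI system produced the results and the text. The proofs have not been machine checked, and no experiments were run.

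# A Proofs for the Training Dynamics

This appendix proves Proposition 1 and Theorem 2. Write $\theta=(A,B)$ and $\operatorname{pol}(B)=(BB^\top)^{-1/2}B$. Constants $c,C>0$ may change between lines. They depend on $\Lambda,c_0,C_0$ and the parameters of each statement, but never on $n$ or $d$. For weights at most one, $\|H\|_2\le C_0^2$, so the field (2) has a dimension-free Lipschitz constant on each Frobenius ball.

### A.1 Convergence and the First Block

We start with a criterion that turns finite-time estimates into statements about limits.

**Lemma 1** (Trapping)**.** *Suppose the nonzero eigenvalues of $H$ are at least $\lambda$. At some time, let $\sigma_{\min}(B)\ge2\sigma$ and $\ell:=\sqrt{2L/\lambda}/\sigma<\sigma/2$. Then the remaining trajectory has length at most $\ell$, and $L$ decays at exponential rate at least $2\sigma^2\lambda$. Gradient descent with a sufficiently small step converges to zero loss with remaining length at most $2\ell$.*

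*Proof.* Within distance $\sigma$ of the given point,

$$\|\nabla L\|^2\ge\|B^\top EH\|^2\ge2\sigma^2\lambda L.$$

Hence $-\frac{d}{dt}\sqrt{2L}\ge\sigma\sqrt\lambda\,\|\dot\theta\|$. This bounds the length by $\ell$, so the flow never leaves that ball, and the decay follows. For a small step $\alpha$, smoothness gives $L_{k+1}\le L_k-\frac\alpha2\|\nabla L_k\|^2$. Thus $\sqrt{2L_k}-\sqrt{2L_{k+1}}\ge\frac12\sigma\sqrt\lambda\,\|\theta_{k+1}-\theta_k\|$, and the same argument applies. □

*Proof of Proposition 1.* Zero loss means $WP=W^*P$. Then (3) gives $B_\infty\in\mathcal F(D)$, and conservation of $A(I-P)$ gives (4). For $D=sI$, the fiber equation is $G^2+sG=s\Lambda^2$, whose only positive semidefinite solution is $G=\beta_s^2$.

Let $r=1$ and write $B=b$. Since the loss decreases, $WP$ is bounded, and (3) bounds both factors. Initially $\dot b=\Lambda A_0HA_0^\top\ge c$. The second derivative is bounded, so for some fixed $t_1$ we have $b(t_1)>0$ and $L(t_1)\le L(0)-c$. On the other hand, $L(A,0)=L(0)$ for every $A$, so $|L(t)-L(0)|\le C|b(t)|$. Therefore $b(t)\ge c$ for all $t\ge t_1$. The gradient inequality in Lemma 1 now gives exponential convergence, and the limit is the positive element of $\mathcal F(D)$. The constants depend only on $\Lambda$, a lower bound on $D$, and bounds on the nonzero eigenvalues of $H$. □

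By compactness, the description of $\mathcal F(sI)$ also implies

$$B\in\mathcal F(D),\quad D\to sI\qquad\Longrightarrow\qquad B-\beta_s\operatorname{pol}(B)\to0.\tag{9}$$

**Lemma 2** (Decoupled rows)**.** *Give $J$ unit weights and suppose $D_J\succeq c_2I$. Suppose that, for each $k\ge1$, the off-diagonal entries of $A_0H^kA_0^\top$ tend to zero as $d\to\infty$. Then the weighting is $M$-regular for all large $d$, with $M=M(\Lambda,c_0,C_0,c_2)$, and $\operatorname{pol}(B_\infty)\to I$.*

*Proof.* Let $v_j$ be the $j$th row of $A_0$ and $\delta_j=\Lambda_{jj}$. Let $(a_j,b_j)$ be the rank-one flow from $(v_j,0)$ with target $\delta_jv_j$. By the preceding proof, these flows converge exponentially, and $b_j\ge c$ after a fixed time.

Stack the $a_j$ into $\tilde A$ and put $\tilde B=\operatorname{diag}(b_j)$. This pair solves (2), except that the off-diagonal entries of $\tilde EH\tilde A^\top$ are omitted from the second equation. We have $a_j(t)=v_jp_{j,t}(H)$, where

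$$\partial_tp_{j,t}(\lambda)=\lambda b_j\big(\delta_j-b_jp_{j,t}(\lambda)\big),\qquad p_{j,0}=1.$$

Each omitted entry is therefore $v_if(H)v_j^\top$ with $i\ne j$ and $f=\lambda(\delta_i-b_ip_{i,t})p_{j,t}$. For $t$ in a fixed interval $[0,t_2]$, these functions are uniformly bounded and Lipschitz on $[0,C_0^2]$. Bernstein polynomials approximate them to any fixed accuracy with bounded degree and coefficients. The omitted entries thus tend to zero uniformly on $[0,t_2]$.

By Grönwall's inequality, the true flow is within $o(1)$ of $(\tilde A,\tilde B)$ on this interval. For a large fixed $t_2$, Lemma 1 applies and gives regularity. It also gives $\|B_\infty-\tilde B_\infty\|\le Ce^{-ct_2}+o(1)$. Since $t_2$ is arbitrary, the last claim follows. □

### A.2 Fitting a Block Under Earlier Constraints

We next study the flow that fits new examples while keeping the old ones fitted. Let $J\subset J'$ with $D=D_J\succ0$. Put

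$$P=P_J,\quad P'=P_{J'},\quad Q=P'-P,\quad H'=\sum_{i\in J'\setminus J}x_ix_i^\top,\quad \hat H=QH'Q.$$

A combination $\sum_{J'\setminus J}y_ix_i$ has distance at least $c_0\|y\|$ from the span of the old inputs. Since $\operatorname{rank}Q=|J'\setminus J|$, it follows that $c_0^2Q\preceq\hat H\preceq C_0^2Q$.

On $\mathcal M=\{\theta:BAP=W^*P\}$, the factor $B$ is invertible. Hence $\mathcal M$ is a manifold with normal space $\{(B^\top Z,ZA^\top):Z=ZP\}$. The *stage flow* from an invertible $B_{\rm in}$ is the gradient flow of $L'=\frac12\|EH'^{1/2}\|^2$ on $\mathcal M$, started at

$$A=B_{\rm in}^{-1}W^*P+A_0(I-P),\qquad B=B_{\rm in}.$$

Write $v=A_0Q$, $a=AQ$ and $e=EQ=\Lambda v-Ba$. On $\mathcal M$ we have $EH'=e\hat H+eH'P$. The velocity is therefore $\big(B^\top(e\hat H+Z),(e\hat H+Z)A^\top\big)$ for some $Z=ZP$. Tangency requires $\dot BAP+GZ=0$. Eliminating $Z$ and using $APA^\top=B^{-1}SB^{-\top}$ gives

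$$\dot a=B^\top e\hat H,\qquad G\dot B+\dot BB^{-1}SB^{-\top}=Ge\hat Ha^\top,\qquad a(0)=v.\tag{10}$$

**Lemma 3** (Stage map)**.** *Let $D\succeq c_2I$, and let $B_{\rm in}$ range over a compact set $\mathcal K$ of invertible matrices. The following bounds depend only on $c_2,\mathcal K,\Lambda,c_0,C_0$.*

*(i) The matrices $A,B,B^{-1}$ stay bounded, and $\|e(t)\|+\|\dot\theta(t)\|\le C\|v\|e^{-ct}$. The map $T(B_{\rm in})=\lim_tB(t)$ has a uniform modulus of continuity on $\mathcal K$.*

*(ii) With $\Delta=D_{J'}-D_J$, we have $T(B)=B+\Omega(B,D)[\Delta]B+O(\|\Delta\|^2)$.*

*(iii) For each $\beta\succ0$, the map $R\mapsto\operatorname{pol}T(\beta R)$ sends $SO(r)$ onto $SO(r)$.*

*Proof.* (i) The loss $L'=\frac12\|e\hat H^{1/2}\|^2$ decreases, so $WP'=W^*P'-e$ is bounded. The matrix $Y=AP'A^\top-B^\top B$ is conserved, and $(WP')(WP')^\top=G^2+BYB^\top$. This bounds $B$, then $A$, and then $B^{-1}=AP(W^*P)^\dagger$. Now

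$$-\dot L'=\|\dot\theta\|^2\ge\|\dot a\|^2\ge cL',\qquad \|\dot\theta\|\le C\|e\|,$$

which gives the decay. The field (10) is Lipschitz under these bounds. Thus $\|T(B)-T(\tilde B)\|\le Ce^{Ct}\|B-\tilde B\|+Ce^{-ct}$ for every $t$, which gives the modulus.

(ii) Here $\Delta=vv^\top$. Put $h=\|v\|^2=\operatorname{tr}\Delta$. By (i), $a=B^{-1}(\Lambda v-e)=O(\sqrt h)$. Then (10) gives $\dot B=O(he^{-ct})$, so $B(t)=B_{\rm in}+O(h)$. From now on, let $B$ and $G$ denote the initial values. Differentiating $e$ gives

$$\dot e=-Ge\hat H+O(h^{3/2}e^{-ct}).$$

Let $\bar e$ solve $\dot{\bar e}=-G\bar e\hat H$ with $\bar e(0)=(\Lambda-B)v$. On matrices with $e=eQ$, the operator $e\mapsto Ge\hat H$ is self-adjoint with eigenvalues at least $c$. Hence $e-\bar e=O(h^{3/2}e^{-ct})$. Integrating the derivatives of $\bar e$ and $\bar e\bar e^\top$ yields

$$G\int_0^\infty\bar e\hat H\,dt=(\Lambda-B)v,\qquad \int_0^\infty\bar e\hat H\bar e^\top dt=\mathrm{Ly}_G\big((\Lambda-B)\Delta(\Lambda-B)^\top\big).$$

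Write $T(B)-B=\tilde\Omega B$. Integrate the second equation in (10) and multiply on the right by $B^\top$:

$$G\tilde\Omega G+\tilde\Omega S=G\int_0^\infty\bar e\hat H(\Lambda v-\bar e)^\top dt+O(h^2).$$

The two integral identities turn this into (7), up to $O(h^2)$.

(iii) Replace $v$ by $uv$, for $u\in[0,1]$, in both $a(0)$ and the definition of $e$. The estimates in (i) hold uniformly in $u$. The limits $T_u(B)$ are therefore invertible and jointly continuous, and $T_0(B)=B$. Thus $R\mapsto\operatorname{pol}T_u(\beta R)$ is a homotopy starting from the identity of $SO(r)$. A self-map of a closed connected manifold that is homotopic to the identity has degree one modulo two, and so is onto (Milnor, 1965). □

### A.3 Static Weights Produce Successive Stages

The stage flow is an idealization. The next lemma shows that one uninterrupted run follows it when the new block has a small weight.

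**Lemma 4** (Two time scales)**.** *For all $M$ and $\eta>0$ there is $\nu_0>0$ with the following property. Take an $M$-regular weighting of $J$ with output $B_\infty$, and give $J'\setminus J$ a common weight $\nu\in(0,\nu_0]$. The new weighting is $M'$-regular, with $M'$ independent of $n$ and $d$. Its output is within $\eta$ of $T(B_\infty)$. Its trajectory stays within $\eta$ of the union of the old trajectory and the stage trajectory from $B_\infty$.*

*Proof.* Write the old loss as $L=\frac12\|F\|^2$, where $F(\theta)=(BA-W^*)H^{1/2}$. By regularity and (3), the old flow $\theta^0_t$ is bounded and $\|\theta^0_t-\theta^0_\infty\|\le Ce^{-ct}$. The stage flow $\bar\theta$ starts at $\theta^0_\infty$. By Lemma 3, it is bounded and satisfies $\sigma_{\min}(B)\ge3\sigma$ for some constant $\sigma\in(0,1]$.

Let $\theta_t$ be the flow of $L+\nu L'$. Fix $t_0$. For small $\nu$, Grönwall's inequality gives $\|\theta_t-\theta^0_t\|\le C\nu e^{Ct_0}$ on $[0,t_0]$. Define

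$$\xi(t)=\theta_{t_0+t}-\bar\theta_{\nu t},\qquad f(t)=\|F(\theta_{t_0+t})\|.$$

Then $\|\xi(0)\|\le Ce^{-ct_0}+C\nu e^{Ct_0}$.

As long as $\|\xi\|\le\sigma$, we have $cf\le\|\nabla L\|\le Cf$ and $\|\nabla L'\|\le C$. Hence $\frac{d}{dt}f^2\le-cf^2+C\nu f$, and

$$f(t)\le Ce^{-ct}+C\nu.\tag{11}$$

The stage velocity is $-\nabla L'(\bar\theta)+\mathrm dF(\bar\theta)^*\mu$ for some $\mu=\mu P$. Here $\|\mu\|\le C$, because the second term is the normal component of $\nabla L'$ and has norm at least $c\|\mu\|$. Since $F$ is quadratic and $F(\bar\theta)=0$, both $\mathrm dF(\theta)\xi$ and $\mathrm dF(\bar\theta)\xi$ equal $F(\theta)+O(\|\xi\|^2)$. Therefore

$$\begin{aligned}\tfrac12\tfrac{d}{dt}\|\xi\|^2&=-\langle \mathrm dF(\theta)\xi,F(\theta)\rangle-\nu\langle\xi,\nabla L'(\theta)-\nabla L'(\bar\theta)\rangle-\nu\langle \mathrm dF(\bar\theta)\xi,\mu\rangle\\&\le-f^2+C\nu f+C(f+\nu)\|\xi\|^2\\&\le C\nu^2+C(f+\nu)\|\xi\|^2.\end{aligned}$$

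By (11) and Grönwall's inequality, for $t\le\tau/\nu$,

$$\|\xi(t)\|^2\le e^{C(1+\tau)}\big(\|\xi(0)\|^2+C\nu\tau\big).$$

Given a small $\eta_1<\sigma$, first choose $\tau$ so that $\sqrt{L'(\bar\theta_\tau)}$ and $\|\bar\theta_\tau-\bar\theta_\infty\|$ are at most $\eta_1$. Then choose $t_0$ large and $\nu_0\le1/M$ small, so that the last display is at most $\eta_1^2$. The condition $\|\xi\|\le\sigma$ then persists up to $t=\tau/\nu$.

At that time, (11) gives $(L+\nu L')/\nu\le C\eta_1^2$, after decreasing $\nu_0$ if necessary. Also $H+\nu H'\succeq\nu c_0^2P'$. Lemma 1 bounds the remaining length by $C\eta_1$ and gives decay at rate $c\nu$ from time $t_0+\tau/\nu$ on. Taking $\eta_1$ small proves all three claims. □

### A.4 Passage to the Transport Equation

We first check that transport preserves fibers. Put $\Psi=B^{-1}SB^{-\top}-B^\top B-D$, which vanishes exactly on $\mathcal F(D)$. Adding (7) to its transpose gives

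$$G(\Omega+\Omega^\top)G+\Omega S+S\Omega^\top=\Lambda\Delta\Lambda-B\Delta B^\top.$$

With $\Delta=D'$, this says $B\Psi'B^\top=0$. A solution that starts in a fiber thus stays in the fibers. By compactness, it exists along the whole of any positive definite path, in either direction. It is unchanged by reparametrization, since $\Omega$ is linear in $D'$.

*Proof of Theorem 2.* Taking limits in Proposition 1 gives $B(0)\in\mathcal F(D(0))$, so the solution exists. Let $\mathcal K$ be the union of the fibers over $D(0)/2\preceq D\preceq I$. This is a compact set of invertible matrices.

Take a mesh $h$ with $1/h$ an integer, and put $u_k=kh$. Starting from unit weights on $J(0)$, add the blocks $J(u_{k+1})\setminus J(u_k)$ successively. Apply Lemma 4 with tolerance $h^2$ each time, choosing each weight so that the preceding one is an integer multiple of it.

For large $d$, every output $B_k$ lies in $\mathcal K$, by Proposition 1. Lemma 3(ii) therefore gives

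$$B_{k+1}=B_k+\Omega(B_k,D(u_k))\big[D(u_{k+1})-D(u_k)\big]B_k+O(h^2)+o(1).$$

The constant in $O(h^2)$ does not depend on the weights, because the stage map does not. The exact values $B(u_k)$ satisfy the same recurrence, and the field is Lipschitz on $\mathcal K$. The discrete Grönwall inequality bounds the final error by $Ch+o(1)$. Choose $h$ with $Ch<\eta$. □

# B Proofs for Steering and Gaussian Data

We now construct the coverage paths, find them inside a Gaussian sample, and assemble Theorem 1.

### B.1 Proof of Proposition 2

**An explicit curve.** Fix $R_0\in SO(r)$. In a suitable orthonormal basis, $R_0=e^\Theta$, where $\Theta$ is block diagonal. Choose its blocks, and those of a symmetric matrix $\Xi$, as

$$\Theta_j=\omega_j\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad \Xi_j=\sqrt{\omega_j^2-4\pi^2}\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad \omega_j\in[2\pi,4\pi].$$

Both vanish on the remaining axis if $r$ is odd. The blocks anticommute, so $(\Xi_j-\Theta_j)^2=-4\pi^2I$ and $e^{\Xi-\Theta}=I$. Concatenate the three curves

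$$\Lambda^{(1-u)/2},\qquad e^{u\Theta}e^{u(\Xi-\Theta)},\qquad \Lambda^{u/2}R_0\qquad(0\le u\le1).$$

This gives a path $\Phi$ on $[0,3]$ from $\Lambda^{1/2}$ to $\Lambda^{1/2}R_0$. On the three pieces, $\Phi'\Phi^{-1}$ equals $-\frac12\log\Lambda$, $e^{u\Theta}\Xi e^{-u\Theta}$ and $\frac12\log\Lambda$. All are symmetric. The matrices $\Phi,\Phi^{-1},\Phi'$ are bounded uniformly in $R_0$.

Set

$$\hat B=e^{pu}\Phi,\qquad \hat G=\hat B\hat B^\top,\qquad \hat S=\hat G^2,\qquad \hat D=\Lambda^{-1}\hat S\Lambda^{-1}.$$

Since $\hat S=e^{4pu}(\Phi\Phi^\top)^2$, one large $p$ gives $c_1I\preceq\hat D'\preceq C_1I$ for all $R_0$. The path $\hat D$ runs from $I$ to $qI$, with $q=e^{12p}$. These paths form the family.

**Small coverage.** Substitute $D=\gamma\hat D$ and $B=\gamma^{1/4}\tilde B$ in (7). After division by $\gamma$, the equation keeps its form, except that $\Lambda-B$ becomes $\Lambda-\gamma^{1/4}\tilde B$. At $\gamma=0$ it reads

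$$\tilde G\Omega\tilde G+\Omega\hat S=\mathrm{Ly}_{\tilde G}(\hat S')\,\tilde G.$$

For $\tilde B=\hat B$ we have $\mathrm{Ly}_{\hat G}(\hat S')=\hat G'$, so the equation reduces to $\hat G\Omega+\Omega\hat G=\hat G'$. The symmetric matrix $\Omega=\hat B'\hat B^{-1}$ satisfies it. Hence $\hat B$ solves the limiting transport equation.

Also $\gamma^{-1/4}\beta_\gamma\to\Lambda^{1/2}=\hat B(0)$. By Grönwall's inequality, $\tilde B(3)\to\hat B(3)$ uniformly in $R_0$. Transport preserves fibers, so the unscaled endpoint is $\beta_{\gamma q}R_\gamma$, where $R_\gamma\to R_0$ uniformly in $R_0$.

**The scalar segment.** Along $D=uI$, for $\gamma q\le u\le s$, write $B=\beta_uR(u)$ and $\Omega_u(R)=\Omega(\beta_uR,uI)[I]$. Transport defines a bijection $\phi_\gamma$ of $SO(r)$. Diagonal $B$ gives diagonal $\Omega$, so $R(u)=I$ is a solution. Consequently

$$R'=\beta_u^{-1}\big(\Omega_u(R)-\Omega_u(I)\big)\beta_uR.$$

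The entries of $\beta_u$ are of order $u^{1/4}$, and $G=\beta_u^2$ does not depend on $R$. The map $Y\mapsto G\,\mathrm{Ly}_G(Y)$ is a contraction. Thus the right side of (7) is affine in $R\in SO(r)$, with linear part of norm at most $Cu^{1/4}$. The operator on the left has eigenvalues at least $cu$.

The field for $R$ is therefore $Cu^{-3/4}$-Lipschitz. This bound is integrable at zero, so $\phi_\gamma$ is Lipschitz uniformly in $\gamma$. Given the target $R$, take $R_0=\phi_\gamma^{-1}(R)$. Then $\phi_\gamma(R_\gamma)\to R$ uniformly in $R$. □

### B.2 Finding a Coverage Path in the Sample

We use three standard facts (Bai & Silverstein, 2010). All limits here are in probability. Let $Z$ have $k$ rows, $d-O(1)$ columns and independent $\mathcal N(0,1/d)$ entries, with $k/d\to m\in(0,1)$.

1. The extreme singular values of $Z$ tend to $1\pm\sqrt m$.
2. We have $k^{-1}\operatorname{tr}(ZZ^\top)^{-1}\to(1-m)^{-1}$.
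3. Let $Y$ be a random symmetric $k\times k$ matrix whose law is invariant under orthogonal conjugation, and let $V\in\mathbb R^{k\times r}$ be independent of it. If their operator norms are bounded in probability, then $V^\top YV-k^{-1}\operatorname{tr}(Y)V^\top V\to0$ as $k\to\infty$.

**Lemma 5** (Selection by labels)**.** *Fix $s\in(0,\rho)$ and $J=\{1,\dots,\lfloor sd\rfloor\}$. For all sufficiently small $\gamma$ and every $\hat D$ in the family of Proposition 2, there are increasing random sets $J(u)$, $0\le u\le4$, with*

$$J(0)=\{1,\dots,\lfloor\gamma d\rfloor\},\qquad J(4)=J,\qquad D_{J(u)}\to D(u).$$

*Here $D=\gamma\hat D$ on $[0,3]$, and on $[3,4]$ it is a smooth path of scalar matrices ending at $sI$.*

*Proof.* Put $z_i=\sqrt d\,A_0x_i\sim\mathcal N(0,I_r)$. Consider any set $J_1$ selected using only the $z_i$ and independent randomness. Suppose $|J_1|/d\to m\in(0,1)$ and $d^{-1}\sum_{J_1}z_iz_i^\top\to\Gamma$.

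In a basis that begins with the rows of $A_0$, its data matrix is $[V,Z]$. Conditionally on the selection and on $V$, the block $Z$ is still Gaussian. With $Y=V^\top(ZZ^\top)^{-1}V$, the Woodbury identity and facts 1–3 give

$$D_{J_1}=V^\top(VV^\top+ZZ^\top)^{-1}V=Y(I+Y)^{-1}\to\Gamma\big((1-m)I+\Gamma\big)^{-1}.\tag{12}$$

On $[0,3]$, set $D=\gamma\hat D$ and

$$m(u)=\gamma(1+2C_1u),\qquad \Gamma=(1-m)D(I-D)^{-1},\qquad \Sigma=\Gamma'/m'.$$

Then $\Gamma(0)=\gamma I$ and $\Gamma'=\gamma\hat D'+O(\gamma^2)$. For small $\gamma$, uniformly over the family, $cI\preceq\Sigma\preceq I$.

Select the first $\lfloor\gamma d\rfloor$ examples, and then scan the others in order. To select the $j$th example, let $m(u)=j/d$ and accept each candidate with probability

$$\exp\big(-\tfrac12z_i^\top(\Sigma(u)^{-1}-I)z_i\big).$$

With an unlimited supply, the accepted vectors are independent with laws $\mathcal N(0,\Sigma(u))$. Each trial succeeds with probability $\sqrt{\det\Sigma(u)}\ge c$. With probability tending to one, selecting $\lfloor m(3)d\rfloor$ examples therefore uses at most $C\gamma d$ candidates. For small $\gamma$ these all lie in $J$. On the complementary event, define the sets arbitrarily.

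Let $J(u)$ consist of the first $\lfloor m(u)d\rfloor$ selected examples. By the law of large numbers, $d^{-1}\sum_{J(u)}z_iz_i^\top\to\Gamma(u)$. Equation (12) gives $D_{J(u)}\to D(u)$.

Finally, attach independent uniform marks in $[3,4]$ to the examples of $J\setminus J(3)$, and add each example when $u$ reaches its mark. The limiting pair $(m,\Gamma)$ then moves linearly from $(m(3),\Gamma(3))$ to $(s,sI)$. Since $\Gamma(3)$ is scalar, (12) gives the required scalar path. □

### B.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* The argument uses countably many limits in probability. Every subsequence of dimensions has a further subsequence along which they all hold almost surely. It suffices to prove the conclusions for large $d$ along that subsequence, with constants that do not depend on it or on the sample. By fact 1, we may take $c_0=(1-\sqrt\rho)/2$ and $C_0=3$.

**Unit weights.** Let $J_1$ be a nonrandom set with $|J_1|/d\to m>0$. By (12), $D_{J_1}\to mI$. Fact 3, applied to the powers of $H$, verifies the hypothesis of Lemma 2. That lemma and (9) show that unit weights on $J_1$ are regular, with output tending to $\beta_m$. Taking $J_1=\{1,\dots,n\}$ and using (4) proves (a).

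**Steering inside $J$.** Fix a small $s<\varepsilon\rho$, to be specified below in terms of $\varepsilon,\rho,\Lambda$ only. Let $T$ be the stage map from $J$ to the full sample. By Lemma 3(i), $\operatorname{pol}\circ T$ has a uniform modulus of continuity near $\beta_sSO(r)$. Choose $\eta>0$ so that, for $R_1\in SO(r)$,

$$\|B-\beta_sR_1\|\le3\eta\quad\Longrightarrow\quad\big\|\beta_\rho\big(\operatorname{pol}T(B)-\operatorname{pol}T(\beta_sR_1)\big)\big\|\le\varepsilon/8.$$

Take a finite $\eta$-net of $\beta_sSO(r)$, and fix $\gamma$ small enough for Proposition 2 and Lemma 5. For each net point, these results supply a coverage path and sets $J(u)$ realizing it. Unit weights on $J(0)$ are regular with output tending to $\beta_\gamma$. Theorem 2 therefore gives a regular weighting of $J$ whose output is within $2\eta$ of the net point. Every point of $\beta_sSO(r)$ is thus within $3\eta$ of the output of one of finitely many weightings.

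**The remaining examples.** Let $R\in SO(r)$. By Lemma 3(iii), some $R_1$ satisfies $\operatorname{pol}T(\beta_sR_1)=R$. Select a weighting of $J$ whose output is within $3\eta$ of $\beta_sR_1$. Extend it to the full sample by Lemma 4, with a sufficiently small tolerance. The resulting flow converges exponentially to zero loss, and $\|\beta_\rho(\operatorname{pol}B_\infty-R)\|\le\varepsilon/4$. By (4) and (9), for large $d$,

$$\|W_\infty-W_R\|\le\|B_\infty-\beta_\rho R\|\le\varepsilon/2.$$

Choose the last weight so that all the others are integer multiples of it, and divide the loss by it. This only rescales time. The weights become integers and equal one outside $J$. Their maximum $K$ over the finite net is independent of $d$ and of the sample.

**Energy on the repeated span.** By Lemma 4, the trajectory stays close to the union of the trajectory on $J(0)$ and the successive stage trajectories. The accumulated distance is $O(h)$ plus the last tolerance, and both can be made as small as desired. It remains to bound $WP_J$ on those pieces. In this step, $C$ depends only on $\rho$ and $\Lambda$.

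Consider a stage inside $J$, in the notation of Appendix A.2. The trajectory on $J(0)$ is covered by taking $P=0$ and $B_{\rm in}=0$. By (3), $\|B_{\rm in}\|_2^2\le\|\Lambda\|_2$. The stage loss decreases, so

$$\|e(t)\|\le\frac{C_0}{c_0}\|(\Lambda-B_{\rm in})A_0Q\|\le C\sqrt{\operatorname{tr}D_J}\le C\sqrt s.$$

Hence $\|WP'\|\le C\sqrt s$. Each stage starts at a limit of the true flow, so it satisfies (3) for both $P'$ and $P_J$. It follows that $\|B\|^2\le C\sqrt s$ and $\|AP_J\|^2=\operatorname{tr}D_J+\|B\|^2\le C\sqrt s$. Thus $\|WP_J\|\le C\sqrt s$.

On the last stage the factors are bounded and $WP_J=W^*P_J$, which obeys the same bound. Choosing $s$ with $C\sqrt s\le\varepsilon/4$, and then the tolerances small enough, gives $\sup_t\|W_tP_J\|\le\varepsilon/2$.

**Gradient descent.** For each of the finitely many weightings, choose a time at which the quantity $\ell$ in Lemma 1 is as small as desired. As the step size tends to zero, gradient descent converges to the flow uniformly up to that time. The discrete part of Lemma 1 controls all later iterates. The bounds therefore hold with $\varepsilon$ in place of $\varepsilon/2$. □

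*Proof of Corollary 1.* The equation for $\beta_\rho$ gives $\beta_\rho=\Lambda(I+\beta_\rho^2/\rho)^{-1/2}$, so $(1-\zeta)\Lambda\preceq\beta_\rho\preceq\Lambda$. Moreover,

$$W_R-\Lambda RA_0=\Lambda(I-R)A_0P+(\beta_\rho-\Lambda)RA_0(I-P).$$

The first term has norm at most $(2\sqrt\rho+o(1))\|\Lambda\|$ and vanishes for $R=I$. The second has norm at most $\zeta\|\Lambda\|$. Since $\|W^*\|=\|\Lambda\|$, it remains to apply Theorem 1 with tolerance $\min\{\varepsilon,\varepsilon\|\Lambda\|/2\}$. □
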